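# CONCAVE PREFERENCES IN SIMULTANEOUS LOTTERIES WITH DIVISIBLE FILINGS, WITH APPLICATIONS TO COMPETING LEASE PROGRAMS AND NETWORK RELIABILITY

Claude

*Autonomous unpublished manuscript*

In the classical model of bidding in simultaneous lotteries, the values of the prizes add up. In this paper we allow an arbitrary nondecreasing value for the *set* of prizes won, and any constant absolute risk attitude. Drawings are independent and filings are divisible. We show that the bidder's certainty equivalent is concave in every drawing, including those with duplicate prizes, if and only if finitely many explicit matrices pass an eigenvalue test. Bidders who pass have a pure equilibrium under any compact convex constraints. For every bidder who fails, there is a drawing with a filing fee and one additive rival in which no pure equilibrium exists. Finite values pass for all risk attitudes exactly when they have the gross substitutes property. All-or-nothing goals pass exactly when they are defined by a matroid. In particular, the all-terminal reliability of a network is log-concave in the logarithms of its edge failure probabilities.

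---

In the classical model of simultaneous lotteries (Friedman 1958), a bidder spreads tickets over several drawings so as to maximize the expected sum of the prizes won. Federgruen and Groenevelt (1986) met this problem in a filing service that entered its clients in drawings for oil and gas leases. With $z$ filings against $F$ outside filers, a parcel is won with probability $z/(z+F)$. They showed that the feasible plans of a multiple sink network form a polymatroid, and that marginal allocation optimizes every preference relation with two concavity properties.

One of these properties requires that a marginal preference for one parcel over another survive any increase in the filings on the remaining parcels. This is too much to ask when the worth of a lease depends on which others are won. A service may need at least $r$ winners, or a different acceptable parcel for each of $r$ partners. Such objectives contain complementarities, and their expected value is in general not concave. We therefore ask which preferences over the *outcomes* of a drawing induce concave preferences over *filing plans*. We also ask which preferences guarantee an equilibrium when the other filers optimize as well.

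For divisible filings and constant absolute risk attitudes, we show that the two questions have the same answer. Concavity need only be checked at the "corners," where each prize is won for sure or lost for sure (Theorem 1). If all bidders satisfy this corner condition, a pure equilibrium exists. If a bidder violates it, equilibrium fails in some drawing with duplicate prizes, a filing fee and a single risk-neutral rival with additive values (Theorem 4). The condition thus plays the role for lotteries that gross substitutability plays for markets with prices (Kelso and Crawford 1982, Gul and Stacchetti 1999).

The answer is simplest for a bidder who maximizes the probability of reaching a goal. This probability is log-concave when the successful outcomes are the spanning sets of a matroid. For every other monotone goal it is not even quasiconcave, and equilibrium can fail without fees or duplicate prizes (Theorems 3 and 5).

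Friedman, Feldman, Lai and Zhang (2005), Brânzei et al. (2012), and Xu, Zenou and Zhou (2022) all study equilibria with additive values. Lake (1979), Snyder (1989), Duffy and Matros (2015) and Kim and Kim (2019) treat two-player contests for a majority, and Clark and Konrad (2007) treat a contest in which one side must win every prize. We claim no priority for these two-player cases. Derman, Lieberman and Ross (1974) allocate funds among the components of an $r$-out-of-$n$ system. Harks, Klimm and Peis (2014) obtain equilibria on integer polymatroids for a class of separable costs.

Two earlier results are closest to ours. For a risk-neutral bidder, the sufficiency of the corner condition is due to Dughmi, Roughgarden and Yan (2011), who verified it for sums of matroid rank functions. Their averaging argument extends to risk aversion. It does not extend to risk seeking or to goals, because the relevant set of matrices is then not convex. In those cases we reduce the question to the theory of Lorentzian polynomials of Brändén and Huh (2020), developed in parallel by Anari et al. (2024). The connection of these polynomials with matroids and with discrete concavity is due to those authors. Our contributions are the reduction, the resulting characterizations, and their consequences for equilibrium and optimization.

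Section 1 derives the concavity criterion. Section 2 treats gross substitutes and goals. Section 3 deals with competing services. Section 4 gives an approximation scheme for matroid goals and a rounding result for integer filings.

## 1. Model and Concavity Criterion

Let $J=\{1,\dots,n\}$ be a set of *prospects*. A *drawing* offers a finite set $K$ of parcels. Disjoint subsets $K_j\subseteq K$ list the parcels of each prospect, and a service secures prospect $j$ by winning at least one parcel in $K_j$. The usual model has one parcel per prospect. We define

$z_k\ge 0$ = the service's filings on parcel $k$;

$G_k>0$ = all other filings on parcel $k$.

Parcels are drawn independently, and the service wins parcel $k$ with probability $z_k/(z_k+G_k)$. It therefore secures prospect $j$ with probability $1-e^{-x_j}$, where

$$x_j=\sum_{k\in K_j}\log(1+z_k/G_k). \tag{1}$$

We call $x_j$ the *intensity* of prospect $j$. Let $X$ be the random set of secured prospects. We write $S+i$ for $S\cup\{i\}$, $|x|$ for the sum of the components of $x$, and $\mathbf 1$ for a vector of ones.

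A *preference* is a pair $(v,\theta)$, where $v$ is a nondecreasing function on $2^J$ and $\theta$ is a real number. Its certainty equivalent is

$$C(x)=\theta^{-1}\log E\,e^{\theta v(X)}\quad(\theta\ne0),\qquad C(x)=E\,v(X)\quad(\theta=0). \tag{2}$$

The service is risk averse if $\theta<0$ and risk seeking if $\theta>0$. When $\theta>0$ we allow $v$ to take the value $-\infty$, provided $v(J)$ is finite. The function $C$ is nondecreasing, bounded above by $v(J)$, and finite for $x>0$. With a fee $c\ge0$ per filing, the service's *payoff* is $C(x)-c|z|$.

Let $u=e^{\theta v}$ if $\theta\ne0$, and $u=v$ if $\theta=0$. For $S\subseteq J$ define the symmetric matrix

$$U_S(i,j)=u(S+i+j),\qquad i,j\in\{0\}\cup J,$$

with the convention $S+0=S$. The preference satisfies the *corner condition* if, for every $S\subseteq J$,

(C1) when $\theta>0$, $U_S$ has at most one positive eigenvalue;

(C2) when $\theta=0$, $U_S$ is negative semidefinite on the vectors whose components sum to zero;

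(C3) when $\theta<0$, $U_S$ is positive semidefinite.

A *goal* is a nonempty family $\mathbf W\subseteq2^J$ that is closed under taking supersets. A *fork* of $\mathbf W$ consists of a set $S$ and distinct elements $a,b,d\notin S$ with

$$S+a\in\mathbf W,\qquad S+b+d\in\mathbf W,\qquad S+b\notin\mathbf W,\qquad S+d\notin\mathbf W.$$

We first record a local form of the matroid axioms.

**Lemma 1.** *A goal is the family of spanning sets of a matroid if and only if it has no fork.*

**Proof.** In a matroid, suppose $S+a$ spans while $S+b$ and $S+d$ do not. Then the closure of $S$ is a hyperplane containing $b$ and $d$, so $S+b+d$ does not span.

Conversely, assume there is no fork. Let $A,B$ be minimal members of $\mathbf W$ and let $a\in A\setminus B$. Choose a minimal $T\subseteq B\setminus A$ with $(A-a)\cup T\in\mathbf W$. The set $T$ is nonempty. If it had two elements $b,d$, then $S=(A-a)\cup(T-b-d)$ would give a fork. Hence $A-a+b\in\mathbf W$ for some $b\in B\setminus A$.

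Given $B$, choose among the members of minimum cardinality a set $A$ with $|A\cap B|$ largest. The exchange just proved forces $A=B$. Thus all minimal members have the same cardinality, and they satisfy the basis exchange axiom. ∎

We use the following result of Brändén and Huh (Theorems 2.25 and 2.30). The support of a polynomial is the set of exponent vectors with nonzero coefficient, and $e^i$ is the $i$th unit vector.

**Lemma 2.** (Brändén and Huh). *Let $g\neq0$ be a homogeneous polynomial of degree $N\ge2$ with nonnegative coefficients. Assume that*

(i) *whenever $\alpha,\beta$ are in the support and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ such that $\alpha-e^i+e^j$ is in the support; and*

(ii) *the Hessian of every partial derivative of order $N-2$ has at most one positive eigenvalue.*

*Then $\log g$ is concave on the positive orthant.*

**Theorem 1.** *For a preference $(v,\theta)$ the following are equivalent:*

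(a) *the corner condition holds;*

(b) *$C$ is concave on the positive orthant;*

(c) *in every drawing, with any number of parcels per prospect, the payoff is concave in $z\geq 0$.*

**Proof.** Assume (b). By continuity $C$ is concave on the closed orthant, possibly with the value $-\infty$ on the boundary. Since $C$ is nondecreasing and (1) is concave, (c) follows. Conversely, take $L$ parcels per prospect, with $G_k=1$ and $z_k=\xi_j/L$ for $k\in K_j$. Under (c), the function

$$C_L(\xi)=C\big(L\log(1+\xi_1/L),\dots,L\log(1+\xi_n/L)\big) \tag{3}$$

is concave. It converges to $C(\xi)$ as $L\to\infty$, which gives (b).

We next compute the Hessian of $C$. For any finite set function $h$,

$$\frac{\partial}{\partial x_i}E\,h(X)=e^{-x_i}E[h(X+i)-h(X\setminus\{i\})]=E[h(X+i)-h(X)].$$

Let $f(x)=E\,u(X)$ and $Q(x)=E\,U_X$, so that $Q_{00}=f$. For all $i,j\in J$, including $i=j$, we obtain

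$$\partial_if=Q_{i0}-Q_{00},\qquad \partial_i\partial_jf=Q_{ij}-Q_{i0}-Q_{j0}+Q_{00}. \tag{4}$$

If $\theta\ne0$, then $f>0$ on the positive orthant, and (4) yields

$$f\,\partial_i\partial_j\log f=Q_{ij}-Q_{i0}Q_{j0}/Q_{00}. \tag{5}$$

The right side is the Schur complement of the positive entry $Q_{00}$. By (4) and (5), the Hessian of $C$ at $x$ is negative semidefinite if and only if $Q(x)$ has the property stated in (C1), (C2) or (C3), according to the sign of $\theta$.

Each of these properties is preserved under limits. Let $x_j\to\infty$ for $j\in S$ and $x_j\to0$ for $j\notin S$. Then $Q(x)\to U_S$, so (b) implies (a). The properties in (C2) and (C3) are also preserved under averaging. Hence (a) implies (b) when $\theta\le0$.

It remains to derive (b) from (C1). We first show that the goal $\mathbf W=\{S:u(S)>0\}$ has no fork. For a fork, the principal submatrix of $U_S$ on $0,a,b,d$ has the form

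$$\begin{pmatrix}0&A&0&0\\A&A&*&*\\0&*&0&B\\0&*&B&0\end{pmatrix},\qquad A,B>0.$$

Its determinant is $A^2B^2>0$ and its trace is positive. It therefore has at least two positive eigenvalues, and so does $U_S$, contrary to (C1). By Lemma 1, $\mathbf W$ consists of the spanning sets of a matroid.

For a nonnegative integer vector $\alpha$, let $\sigma(\alpha)=\{j\in J:\alpha_j>0\}$. For $N\ge n+2$, define

$$g_N(x_0,x_1,\dots,x_n)=\sum_{\alpha_0+\dots+\alpha_n=N}u(\sigma(\alpha))\prod_{j=0}^n\frac{x_j^{\alpha_j}}{\alpha_j!}.$$

If $|\beta|=N-2$, the Hessian of $\partial^\beta g_N$ is exactly $U_{\sigma(\beta)}$. Thus condition (ii) of Lemma 2 holds.

To verify (i), let $\sigma(\alpha)$ and $\sigma(\beta)$ span, and let $\alpha_i>\beta_i$. If $\sigma(\alpha-e^i)$ spans, any $j$ with $\alpha_j<\beta_j$ will do. Otherwise $i\in J$, $\alpha_i=1$, $\beta_i=0$, and the closure of $\sigma(\alpha)-i$ is a hyperplane. Choose $j\in\sigma(\beta)$ outside this hyperplane. Then $j\neq i$, $\alpha_j=0<\beta_j$, and $\sigma(\alpha-e^i+e^j)$ spans.

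By Lemma 2, $g_N$ is log-concave. So is the function

$$\frac{N!}{N^N}\,g_N(N,x)=\sum_{\alpha\in\mathbf N^J,\ |\alpha|\le N}\frac{N!}{(N-|\alpha|)!\,N^{|\alpha|}}\;u(\sigma(\alpha))\prod_{j\in J}\frac{x_j^{\alpha_j}}{\alpha_j!}.$$

The first factor in each term is at most one and tends to one as $N\to\infty$. By dominated convergence the sum tends to

$$\sum_{S\subseteq J}u(S)\prod_{j\in S}(e^{x_j}-1)=e^{|x|}f(x).$$

Hence $|x|+\log f(x)$ is concave, and so is $C=\theta^{-1}\log f$. ∎

The implication from (b) to (c) uses only the concavity of the intensities. It therefore covers uncertain numbers of outside filers, as in Section 4 of Federgruen and Groenevelt, provided these are independent across parcels. The intensity of a parcel is then $-\log E[G/(G+z)]$. This is concave, because an average of log-convex functions is log-convex.

## 2. Special Cases

### Gross Substitutes

Assume $v$ is finite. For fixed $S$ and $i,j\notin S$, let

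$$a_{ij}=v(S+i)+v(S+j)-v(S+i+j)-v(S).$$

Monotonicity gives $a_{ii}\ge0$ and $a_{ii}\ge a_{ij}$. For $\theta\neq 0$, the Schur complement of $u(S)$ in $U_S$ has entries

$$u(S+i)\,u(S+j)\,(e^{-\theta a_{ij}}-1)/u(S),$$

and its rows indexed by $S$ vanish. Thus, for every sign of $\theta$, the corner condition says that

$$B_S=\Big(\int_0^{a_{ij}}e^{-\theta t}\,dt\Big)_{i,j\notin S}\quad\text{is positive semidefinite for all }S. \tag{6}$$

A function $v$ has the *gross substitutes* property if and only if, for all $S$ and distinct indices outside $S$,

$$a_{ij}\ge0\qquad\text{and}\qquad a_{ij}\ge\min(a_{ik},a_{jk}) \tag{7}$$

(Reijnierse, van Gellekom and Potters 2002). The next result is the counterpart, for lotteries, of the correspondence between M-convex functions and Lorentzian polynomials in Theorem 3.14 of Brändén and Huh.

**Theorem 2.** *Let $v$ be finite and nondecreasing. The certainty equivalent $C$ is concave for every real $\theta$ if and only if $v$ has the gross substitutes property.*

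**Proof.** Assume (7). For $t>0$, the relation $a_{ij}\ge t$ is symmetric and transitive, by (7) and $a_{ii}\ge a_{ij}$. Its indicator matrix $I_t$ consists of diagonal blocks of ones and is zero elsewhere, so it is positive semidefinite. Since $B_S=\int_0^\infty e^{-\theta t}I_t\,dt$, (6) holds.

Conversely, suppose $\theta B_S=(1-e^{-\theta a_{ij}})$ is positive semidefinite for all $\theta>0$. Its diagonal entries are at most one, so all its entries lie in $[-1,1]$. Letting $\theta\to\infty$ gives $a_{ij}\ge0$.

Suppose $a_{ij}<\min(a_{ik},a_{jk})$. Then $a_{ii}$, $a_{jj}$ and $a_{kk}$ also exceed $a_{ij}$. The quadratic form of $\theta B_S$ at $e^i+e^j-2e^k$ therefore equals $-(2+o(1))e^{-\theta a_{ij}}$ as $\theta\to\infty$. This is a contradiction. ∎

For $\theta=0$, condition (6) is preserved under sums, so it holds for every sum of nondecreasing gross substitutes functions. Submodularity alone does not suffice, as Dughmi, Roughgarden and Yan observed. Let four prospects have values $1,1,1,2$, with the total capped at $2$. For $\theta=0$, the quadratic form of $B_\varnothing$ at $(1,1,1,-1)$ equals $-1$.

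### Goals

For a goal $\mathbf W$, let $P=\Pr(X\in\mathbf W)$. Then $\log P$ is the certainty equivalent of the preference with $\theta=1$, $v=0$ on $\mathbf W$ and $v=-\infty$ elsewhere. We call $\mathbf W$ a *matroid goal* if it consists of the spanning sets of a matroid.

**Theorem 3.** *For a goal $\mathbf W$ the following are equivalent:*

(a) *$\mathbf W$ is a matroid goal;*

(b) *$P$ is log-concave in the intensities $x$;*

(c) *with one parcel per prospect and fixed $G>0$, $P$ is quasiconcave in the filings $z\geq0$.*

**Proof.** Assume (a), and fix $S$. Let $q$ be the rank of the matroid minus the rank of $S$. Write $\chi_A$ for the indicator vector of $A\subseteq\{0\}\cup J$.

If $q=0$, then $U_S=\mathbf 1\mathbf 1^T$. If $q=1$, then $U_S=\mathbf 1\mathbf 1^T-\chi_H\chi_H^T$, where $H$ consists of $0$ and the closure of $S$. If $q=2$, then

$$U_S=\chi_A\chi_A^T-\sum_l\chi_{A_l}\chi_{A_l}^T,$$

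where the $A_l$ are the parallel classes of nonloops after contracting $S$, and $A$ is their union. If $q\ge3$, then $U_S=0$. In each case (C1) holds, so (b) follows from Theorem 1.

Part (b) implies (c), again by Theorem 1.

Finally, suppose (c) holds and (a) fails. By Lemma 1 there is a fork. Let $y_j=z_j/G_j$ and $p_j=y_j/(1+y_j)$. Set $y_j=0$ outside $S+a+b+d$, and let $y_j\to\infty$ on $S$. Then $P$ tends to $p_a+(1-p_a)p_bp_d$, which must be quasiconcave in $(y_a,y_b,y_d)$. As $t\to0$, its values at $(t^2,0,0)$ and $(0,t,t)$ are both $(1+o(1))t^2$. Its value at the midpoint is $(3/4+o(1))t^2$, a contradiction. ∎

Matroid goals include winning at least $r$ parcels, and winning a different acceptable parcel for each of $r$ partners. They also include winning $r$ parcels that can each ship one unit, simultaneously, through a given network with integer capacities. For the graphic matroid we obtain the following statement.

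**Corollary 1.** *Let the edges of a connected graph fail independently, edge $j$ with probability $e^{-x_j}$. The probability that the surviving edges connect all nodes is log-concave in $x$.*

Maximizing this probability over a convex set of investments is thus a convex program whenever each $x_j$ is concave in the investments. One example is redundancy, with $z_j$ parallel copies of edge $j$ and $z_j$ relaxed to a real number. Another is repair capacity, with edge availability $z_j/(z_j+G_j)$.

## 3. Competing Services

Now let finitely many services take part in the same drawing. Service $i$ has its own grouping of parcels into prospects, its own preference, and a nonempty compact convex set $Z_i\subseteq\mathbf R^K_+$ of feasible plans. For example, $Z_i$ may be the polymatroid of its client network. Parcel $k$ attracts $F_k>0$ outside filings, so service $i$ faces

$$G_{ik}=F_k+\sum_{l\ne i}z_{lk}.$$

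A *pure equilibrium* is a choice of feasible plans in which each service maximizes its payoff, given the others. We call a service *additive* if it is risk neutral and its value is a sum of parcel values. Additive services satisfy the corner condition.

**Theorem 4.** (a) *If every service satisfies the corner condition, a pure equilibrium exists for every fee $c\ge0$.*

(b) *Suppose $(v,\theta)$ violates the corner condition. Then there is a drawing, with several parcels per prospect and fee $c=1$, in which a service with this preference and one additive rival have no pure equilibrium. Both feasible sets can be taken to be boxes.*

**Proof.** (a) For a service with $\theta>0$, replace the payoff $\pi$ by $e^{\theta\pi}$. All payoffs are then finite and jointly continuous, because $F_k>0$. By Theorem 1, each is quasiconcave in the service's own plan. A game with such payoffs and compact convex strategy sets has a pure equilibrium (Debreu 1952).

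(b) We first find prices at which the service's set of optimal demands is not convex. We then choose a rival whose reaction forces any equilibrium into the gap.

*Step 1: the prices.* By Theorem 1, there are positive vectors $\xi^1,\xi^2$, with midpoint $\xi^0$, and a number $m$ such that

$$C(\xi^0)<m<\tfrac12[C(\xi^1)+C(\xi^2)].$$

By continuity we can fix $\varepsilon\in(0,1)$ so small that

$$C(\xi^0+\delta\mathbf 1)<m-\varepsilon|\xi^0|,\qquad\text{where }\delta=\varepsilon\,\big(v(J)-m+\varepsilon|\xi^0|\big). \tag{8}$$

The function $C_L$ in (3) satisfies $C_L\le C$. For $p>0$, let

$$\phi(p)=\max_{\xi\ge0}\,[C_L(\xi)-p\cdot\xi],$$

and let $Y(p)$ be the nonempty compact set of maximizers. The function $\phi$ is convex, and its subdifferential at $p$ is $-\operatorname{conv}Y(p)$. For all large $L$, the average of $C_L(\xi^1)$ and $C_L(\xi^2)$ exceeds $m$, so

$$\phi(p)+p\cdot\xi^0\ge m\qquad\text{for all }p>0. \tag{9}$$

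Let $p$ minimize the left side of (9) over $[\varepsilon,1/\varepsilon]^J$. By the optimality conditions, there is a $\xi\in\operatorname{conv}Y(p)$ such that $\xi_j>\xi_j^0$ only if $p_j=1/\varepsilon$, and $\xi_j<\xi^0_j$ only if $p_j=\varepsilon$. Let $s=\sum_j(\xi_j-\xi_j^0)^+$. If $\xi$ belonged to $Y(p)$, then (9) would give

$$v(J)\ge C_L(\xi)\ge m+p\cdot(\xi-\xi^0)\ge m+s/\varepsilon-\varepsilon|\xi^0|.$$

This implies $s\le\delta$, and hence $C(\xi^0+\delta\mathbf 1)\ge C_L(\xi)\ge m-\varepsilon|\xi^0|$, contrary to (8). Thus $Y(p)$ is not convex.

By (9), every $\xi'\in Y(p)$ satisfies $v(J)-\varepsilon|\xi'|\ge m-|\xi^0|/\varepsilon$. This bounds $|\xi'|$ independently of $L$. Fix $L$ so large that $|\xi'|\le L/10$ on $Y(p)$.

Offer $L$ parcels per prospect, and put $p_k=p_j$ for $k\in K_j$. Let $D(y)$ be the service's certainty equivalent as a function of the odds $y_k=z_k/G_k$. Averaging the odds within a prospect preserves $p\cdot y$ and, by (1), does not decrease $D$. Hence the maximum of $D(y)-p\cdot y$ over $y\geq0$ is $\phi(p)$. A vector of the form $y_k=\xi'_j/L$, $k\in K_j$, attains it exactly when $\xi'\in Y(p)$. We therefore have two maximizers $y^1,y^2$ with all components at most $1/10$, and a point $y^*$ on the segment between them that is not a maximizer.

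*Step 2: the rival.* For each parcel define

$$z_k^*=p_ky_k^*,\qquad F_k=p_k/10,\qquad V_k=(p_k+z_k^*)^2/(F_k+z_k^*).$$

Since $z_k^*\le p_k/10$, we have $V_k\ge5p_k=50F_k$. Let the rival value parcel $k$ at $V_k$ and file $w_k\in[0,V_k]$. Let the service file $z_k\in[0,V_k/4-F_k]$; this interval contains $z^*_k$.

The rival maximizes $V_kw_k/(w_k+F_k+z_k)-w_k$ on each parcel. Its unique best response is $w_k=\sqrt{V_k(F_k+z_k)}-F_k-z_k$. In an equilibrium, therefore,

$$G_k=\sqrt{V_k(F_k+z_k)}-z_k. \tag{10}$$

On the service's interval, (10) is positive, concave and strictly increasing. It follows that $y_k=z_k/G_k$ is strictly increasing as well. At $z_k=z_k^*$ we have $G_k=p_k$ and $y_k=y_k^*$. Hence

$$(G_k-p_k)(y_k-y_k^*)>0\qquad\text{unless }z_k=z_k^*. \tag{11}$$

Also $G_k\le V_k/4+F_k$, so $G_k/10\le V_k/4-F_k$. The service can thus deviate to either of the odds vectors $y^1,y^2$. In an equilibrium we have, for $l=1,2$,

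$$D(y)-G\cdot y\ge D(y^l)-G\cdot y^l,\qquad D(y^l)-p\cdot y^l\ge D(y)-p\cdot y. \tag{12}$$

The first inequality shows that $D(y)$ is finite. Adding the two gives $(G-p)\cdot(y-y^l)\le0$, and therefore $(G-p)\cdot(y-y^*)\le0$. By (11), $G=p$ and $y=y^*$. The first inequality in (12) now makes $y^*$ a maximizer of $D(y)-p\cdot y$, a contradiction. ∎

Part (b) applies, for example, to the capped additive value of Section 2. Its proof uses a filing fee. In the program described by Federgruen and Groenevelt, filings are prepaid and only budgets matter. For goals, the characterization holds in that setting too.

**Theorem 5.** *Let $c=0$. Services that are additive or maximize the probability of a matroid goal always have a pure equilibrium. For every other goal $\mathbf W$, there is a drawing with one parcel per prospect and one further parcel in which a service with goal $\mathbf W$ and one additive rival have no pure equilibrium. Each of their feasible sets is defined by upper bounds and one budget constraint.*

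**Proof.** Existence follows from Theorems 1, 3 and 4(a).

For the converse, take a fork $S,a,b,d$, a further parcel $o$, and a large number $M$. Let $F_a=2M^2/5$ and $F_d=M$, and let all other $F_k=1$. The service may file up to $M$ on each parcel of $S$ and nothing outside $S+a+b+d$. Its budget is $z_a+z_b+z_d\le6$. The rival values $b$ and $o$ at one each, files only on these parcels, and has budget $M$.

Put $A=1+z_b$. For large $M$, the first-order conditions show that the rival's best response satisfies

$$w_b+A=(M+A+1)\sqrt A/(1+\sqrt A).$$

Suppose equilibria exist for arbitrarily large $M$. Pass to a subsequence along which $(z_a,z_b,z_d)$ converges, and use the same symbols for the limit. Then

$$w_b/M\to\omega=\sqrt{1+z_b}\,/\,(1+\sqrt{1+z_b}).$$

Let $p_k$ denote the service's probability of winning parcel $k$. Every feasible plan has $P\le p_a+p_bp_d$. A plan that files $M$ on each parcel of $S$ has $P\ge(1-o(1))(p_a+p_bp_d)$. Multiply the equilibrium inequalities by $M^2$ and take limits. The limiting plan must maximize

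$$\tfrac52z'_a+z'_bz'_d/\omega\qquad\text{subject to }z'_a+z'_b+z'_d\le6,\quad z'\ge0.$$

For fixed $t=z'_b+z'_d$, the best value is $\frac52(6-t)+t^2/(4\omega)$, which is strictly convex in $t$. The only candidates are therefore $(6,0,0)$, with value $15$, and $(0,3,3)$, with value $9/\omega$. The first gives $\omega=1/2$ and $9/\omega=18>15$. The second gives $\omega=2/3$ and $9/\omega=13.5<15$. Neither is a maximizer for its own $\omega$. ∎

Divisibility cannot be dropped from the existence statements, even for additive services. Take two parcels of equal value, no fee, negligible outside filings, and services with three filings and one filing. The larger service's best response puts two filings on the parcel chosen by the smaller service and one on the other parcel. The smaller service then prefers to switch.

## 4. Filing Plans for a Single Service

We return to one service with prepaid filings. Thus $c=0$, $G=F$, and the feasible set $Z$ is a polymatroid with an integer rank function.

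### Matroid Goals

Treating the parcels of a prospect as parallel elements, we may assume one parcel per prospect. Evaluating $P$ exactly is #P-hard, even for graphic matroids (Provan and Ball 1983). Theorem 3 nevertheless allows us to maximize it approximately.

We use two known subroutines.

(i) Given a matroid oracle and positive element weights, one can sample an independent set with probability proportional to the product of its weights. The time is polynomial in $n$, the logarithms of the weights, and the logarithm of the inverse total variation error (Anari et al. 2019, 2021).

(ii) A separable strictly concave quadratic can be maximized over a polymatroid in polynomial time, by the decomposition algorithm of Groenevelt (1991) together with submodular function minimization.

Let $\rho_k=\max\{z_k:z\in Z\}$, and delete the parcels with $\rho_k=0$. We may assume that the remaining $n$ parcels span, since otherwise $P=0$ on $Z$. Use the variables $s_k=z_k/\rho_k$, and let $Z'\subseteq[0,1]^n$ be the rescaled feasible set. For $0<\varepsilon<1$ define

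$$\eta=\varepsilon/(4n^2),\qquad R=\lceil4n/(\eta\varepsilon)\rceil,\qquad Z'_\eta=\{s\in Z':s\ge\eta\mathbf 1\}.$$

Let $p_k$ be the probability of winning parcel $k$, and $\mu_k$ the same probability conditional on reaching the goal.

**Algorithm I (Sampled Gradient Algorithm):**

1. $s^1:=\mathbf 1/n$;
2. *for* $t=1,\dots,R^2$ *do*
   begin
3. by sampling at $s^t$, find estimates $\hat\mu_k\in[0,1]$ within $\varepsilon\eta/(4n)$ of $\mu_k$;
4. *for* all $k$ *do* $g^t_k:=(\hat\mu_k-p_k)/s^t_k$;
5. let $s^{t+1}$ be the point of $Z'_\eta$ nearest to $s^t+(\eta/R)g^t$;
   end;
6. return the plan corresponding to the average of $s^1,\dots,s^{R^2}$.

**Proposition 1.** *Let the goal matroid and the rank function of $Z$ be given by oracles, and let $F$ be rational. With probability at least $3/4$, Algorithm I returns a divisible plan with $P\ge(1-\varepsilon)\max_ZP$. The number of arithmetic operations and oracle calls is polynomial in $n$, $1/\varepsilon$ and the encoding lengths of $F$ and the ranks.*

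**Proof.** Conditional on reaching the goal, the lost parcels form an independent set of the dual matroid, with probability proportional to the product of the weights $F_k/z_k$. Subroutine (i) and Hoeffding's inequality therefore implement Step 3, with all estimates simultaneously accurate with probability at least $3/4$. In the variables $z$, the set $Z'_\eta$ is a translate of a polymatroid, so subroutine (ii) implements Step 5.

Let $\ell(s)=\log P$. Direct differentiation gives

$$\partial\ell/\partial s_k=(\mu_k-p_k)/s_k,\qquad 0\le\mu_k-p_k\le1.$$

Scaling a plan by $\lambda\in(0,1]$ thus multiplies $P$ by at least $\lambda^n$. The point $\mathbf 1/n$ is in $Z'$. Mixing an optimal plan with this point, with weight $\varepsilon/(4n)$ on the latter, shows that restricting to $Z'_\eta$ lowers the maximum of $\ell$ by at most $\varepsilon/2$.

Let $s$ maximize $\ell$ on $Z'_\eta$. Projection does not increase the distance to $s$, so

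$$\|s^{t+1}-s\|^2\le\|s^t-s\|^2-2(\eta/R)\,g^t\cdot(s-s^t)+(\eta/R)^2\|g^t\|^2.$$

Sum over $t$, using $\|s^1-s\|^2\le n$ and $\|g^t\|^2\le n/\eta^2$. The average of $g^t\cdot(s-s^t)$ is at most $n/(\eta R)\le\varepsilon/4$. Replacing $g^t$ by the true gradient changes each term by at most $\varepsilon/4$. Since $\ell$ is concave, the returned point has value at least $\ell(s)-\varepsilon/2$. The total loss in $P$ is at most a factor $e^{-\varepsilon}\ge1-\varepsilon$. ∎

### Integer Filings

For submodular values and $\theta\le0$, concavity also yields good integer plans. We use pipage rounding (Calinescu et al. 2011). Given a point $t$ in the independence polytope of a matroid and a submodular function $g$, this procedure produces a random independent set $A$ with $E\,g(A)\ge E\,g(A_t)$. Here $A_t$ contains each element $k$ independently with probability $t_k$. Shioura (2009) combines the same procedure with a different concave relaxation.

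Let $\bar x(z)$ be obtained from (1) by interpolating each logarithm linearly between integers. Under the corner condition, $C(\bar x(z))$ is concave, and it agrees with the true objective at integer plans.

**Proposition 2.** *Let $v$ be submodular with $v(\varnothing)=0$, let $\theta\le0$, and assume the corner condition. Let all $F_k\ge F_0>0$. Pipage rounding of a maximizer of $C(\bar x(z))$ over $Z$ gives a random integer plan in $Z$ whose certainty equivalent is at least $\kappa$ times that of the best integer plan, where*

$$\kappa=\frac1{(F_0+1)\log(1+1/F_0)}\ge1-\frac1{2F_0}.$$

**Proof.** Let $\bar z$ be the maximizer and $t=\bar z-\lfloor\bar z\rfloor$. The sets $A$ with $\lfloor\bar z\rfloor+\chi_A\in Z$ form a matroid, and $t$ lies in its independence polytope.

Let $\delta_k$ be the intensity added by one more filing on parcel $k$ at $\lfloor\bar z\rfloor$. Then $\delta_k\le\delta=\log(1+1/F_0)$. This filing acts as an additional independent chance, of probability $1-e^{-\delta_k}$, of securing the prospect.

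The utility $(e^{\theta v}-1)/\theta$, read as $v$ when $\theta=0$, is a concave nondecreasing function of $v$. It is therefore nondecreasing and submodular. Hence the expected utility $g(A)$ of the plan $\lfloor\bar z\rfloor+\chi_A$ is submodular in $A$.

Under $A_t$, the additional chance on parcel $k$ has probability $t_k(1-e^{-\delta_k})$. Its intensity is at least this number, and

$$t_k(1-e^{-\delta_k})\ge t_k\delta_k(1-e^{-\delta})/\delta=\kappa\,t_k\delta_k.$$

The total intensities under $A_t$ are thus at least $\kappa\bar x(\bar z)$. The rounded plan has certainty equivalent at least $C(\kappa\bar x(\bar z))$. Since $C$ is concave and $C(0)=0$, this is at least $\kappa\,C(\bar x(\bar z))$. Finally, $\kappa\ge1-\delta/2\ge1-1/(2F_0)$. ∎

Proposition 2 covers every nondecreasing gross substitutes value with $v(\varnothing)=0$ and every $\theta\leq 0$. In the numerical example of Federgruen and Groenevelt each parcel has at least six outside filers, which gives $\kappa>0.92$. We have no comparable rounding result for goals, where the expected utility need not be submodular.
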